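# Sharp Thresholds for Node Identification in Sparse Symmetric Tensor-on-Vector Regression with Gaussian Errors and Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network or symmetric tensor is usually regressed on a predictor in order to learn which nodes are related to that predictor. This article finds the sample size that the task requires, including its constant. The errors are Gaussian with known variance. The coefficient is drawn from a rank-$R$ PARAFAC prior with i.i.d. Gaussian factors on $s$ of the $p$ nodes, where $\log p\ll s\ll p$ and the order $D\ge2$ is fixed.

When $R$ diverges, at any rate up to the number of active cells, there is an explicit critical sample size. Below it, no procedure selecting $O(s)$ nodes finds a positive fraction of the active ones. Above it, the posterior misclassifies $o(s)$ nodes. The critical signal energy per node has three phases. It equals $2\log(p/s)$ at small rank, is proportional to $R$ at intermediate rank, and stops depending on $R$ beyond the order $\{s^{D-1}\log(p/s)\}^{1/2}$. In the intermediate phase, the same threshold governs exact recovery if $\log p\ll R\ll s$. Under a prior mass condition, a hierarchical prior that is given neither the sparsity nor the rank comes arbitrarily close to the threshold. For fixed $R$, a variational formula gives the onset of partial recovery.

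*Key Words:* All-or-nothing transition, Brain connectome, Low rank decomposition, Node selection, Spike and slab prior, Symmetric tensor.

## 1 Introduction

Many studies record a symmetric array for each subject. In brain imaging, the rows and columns of the array stand for regions, called *nodes*, and each *cell* measures a connection. Relations among three or more units give symmetric tensors of higher order. The investigator often wants to know which nodes are associated with a trait of the subject.

Guha and Guhaniyogi (2020) address this question with a coefficient tensor of low PARAFAC rank and a spike and slab prior on the latent vector of each node. A node is selected when its posterior inclusion probability exceeds one half. Priors of this kind remain in use (Rodriguez-Acosta *et al.*, 2026). The theory of Guha and Guhaniyogi allows the rank to grow, but it concerns the predictive density. Their simulations show nearly perfect node selection in some settings and a marked decline under weak signals. Two questions remain open. At what signal strength does node identification become possible, and how much does low rank contribute?

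Exact constants are known for related problems with simpler signals. Butucea *et al.* (2015) treat a submatrix with elevated mean, and Hajek *et al.* (2017) treat a community whose cells are independent. Barbier *et al.* (2020) and Niles-Weed and Zadik (2020) prove all-or-nothing transitions for sparse signals of rank one. For higher ranks, Yang *et al.* (2016) obtain estimation rates for sparse matrices, and Choo and d'Orsi (2021) give algorithms for tensor spikes with disjoint supports.

Another literature studies spiked models without a hidden node set shared by the components. It covers the mutual information at fixed rank (Lesieur *et al.*, 2017; Lelarge and Miolane, 2019; Morsi and Rahman, 2026), matrices of growing rank (Pourkamali *et al.*, 2024; Barbier *et al.*, 2024), and the detection of several independent tensor spikes (Chen *et al.*, 2021). A first-order information formula has an error of $o(Rs)$, whereas the node set carries only about $s\log(p/s)$ nats. Such a formula therefore cannot rule out node identification when $R\gg\log(p/s)$.

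This article answers both questions for Gaussian errors and a coefficient drawn from the prior with an isotropic Gaussian slab, assuming $\log p\ll s\ll p$. For diverging rank, nodes become identifiable when the Kullback–Leibler divergence between the active block and pure noise reaches the entropy of the node set. We compute this divergence accurately enough to locate the crossing at every such rank, including ranks at which it is $o(Rs)$. Low rank ceases to help at $R\asymp\{s^{D-1}\log(p/s)\}^{1/2}$. This is far below the rank of order $s^{D-1}$ at which the model has as many parameters as active cells.

Several ideas in the proofs come from earlier work. Bounding a posterior by first moments under the planted law follows work on planted subgraphs (Mossel *et al.*, 2023). Conditioning a second moment on the noise follows Perry *et al.* (2020). The rank-one constants in Lemma 3 have counterparts for other priors in Bovier *et al.* (2002) and El Alaoui *et al.* (2020). Lemma 2 is an auxiliary rank-one reduction of the kind studied by Pourkamali *et al.* (2024) and Barbier *et al.* (2024).

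Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The supplementary material, which follows the references, contains all proofs.

## 2 Model and Framework

### 2.1 Notations

The nodes are $1,\dots,p$. A cell $\boldsymbol j$ is a set of $D$ distinct nodes, so a symmetric tensor with zero diagonal is a vector indexed by cells. The norm $\|\cdot\|$ is Euclidean, $\odot$ is the entrywise product, and $e_l$ is the elementary symmetric polynomial of degree $l$. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$. "With high probability" means with probability tending to one. The positive constants $c,C$ may change from line to line and do not depend on $p,s,R$.

### 2.2 Model and prior specification

For subjects $i=1,\dots,n$, let
$$y_{i,\boldsymbol j}=\beta_0+B_{\boldsymbol j}x_i+\boldsymbol\beta^T\boldsymbol z_i+\epsilon_{i,\boldsymbol j},$$
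with independent $N(0,\sigma^2)$ errors and known $\sigma$. The vector $\boldsymbol x$ is taken to be centered and orthogonal to the auxiliary predictors. The likelihood then depends on $B$ only through
$$Y=\frac{\sum_i x_i\boldsymbol y_i}{\sigma\|\boldsymbol x\|}=X+Z,\qquad X=\frac{\|\boldsymbol x\|}{\sigma}B,$$
where $Z$ has the standard Gaussian law, denoted by $Q$.

The active set $\mathcal S$ is uniform among sets of $s$ nodes, and $\eta_k=1\{k\in\mathcal S\}$. The vectors $\tilde u_k=(u_k^{(1)},\dots,u_k^{(R)})$ are independent $N(0,I_R)$ for $k\in\mathcal S$ and zero otherwise. Set
$$B_{\boldsymbol j}=\tau^D\sum_{r=1}^R\prod_{k\in\boldsymbol j}u_k^{(r)}.$$
This is the prior of Guha and Guhaniyogi (2020), conditioned on $s$ active nodes, effective rank $R$ and slab covariance $\tau^2I$. The data are generated from this model throughout.

Put $N=\binom sD$ and $\ell=\log(p/s)$. The signal energy per active node, and its share per component, are
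$$\theta=\frac{E\|X\|^2}{s}=\frac{NR\tau^{2D}\|\boldsymbol x\|^2}{s\sigma^2},\qquad \lambda=\frac\theta R .$$
For a standardized predictor, $\theta$ is proportional to $n$. With $\Phi(u)_{\boldsymbol j}=\sqrt{s/N}\prod_{k\in\boldsymbol j}u_k$, we have $X=\sqrt\lambda\sum_r\Phi(u^{(r)})$. The posterior inclusion probabilities are $\pi_k=P(\eta_k=1\mid Y)$.

## 3 Thresholds for Node Identification

### 3.1 Framework and main results

All results assume that
$$D\ge2\text{ is fixed},\qquad p\to\infty,\qquad \log p\ll s,\qquad R\le N. \tag{A}$$
The last condition is mild, since $N$ terms can represent any tensor on $s$ nodes.

Let $\varphi(q)=-\log(1-q)-q$ for $0\le q<1$, and define
$$\lambda_c=\inf_{0<q<1}\frac{\varphi(q)}{q^D},\qquad \theta_0=\inf_{0<q<1}\frac{R\varphi(q)+2\ell}{q^D}.$$
For $D=2$, $\lambda_c=1/2$, and for $D=3$, $\lambda_c\approx1.456$. The threshold is
$$\theta_*=\begin{cases}\theta_0\,\varphi^{-1}(4s\ell/R^2),&D=2,\\[2pt] \min\{\theta_0,\ 2\sqrt{N\ell/s}\},&D\ge3.\end{cases}$$

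**Theorem 3.1** *Assume (A) and $R\to\infty$. Suppose that either $s/p\to0$ (the sparse case), or $s/p$ has a limit in $(0,1)$ and $R^2\ll s^{D-1}$ (the dense case).*

*(a) If $\limsup\theta/\theta_*<1$, then $\sum_kE(\pi_k-s/p)^2=o(s)$.*

*(b) If $\liminf\theta/\theta_*>1$, then $\sum_kE(\pi_k-\eta_k)^2=o(s)$.*

In case (a), the Cauchy–Schwarz inequality shows that every selector with $E|\hat{\mathcal S}|=O(s)$ satisfies
$$E|\hat{\mathcal S}\cap\mathcal S|=(s/p)E|\hat{\mathcal S}|+o(s),$$
which is the performance of random guessing. In case (b), the rule $\pi_k>1/2$ makes $o(s)$ errors in expectation. The sparse case has three phases.

| Rank | $\theta_*$, to first order |
|---|---|
| $1\ll R\ll\ell$ | $2\ell$ |
| $\ell\ll R\ll\sqrt{s^{D-1}\ell}$ | $\lambda_cR$ |
| $R\gg\sqrt{s^{D-1}\ell}$ | $2\sqrt{N\ell/s}$ |

The first value matches the rank-one threshold of Niles-Weed and Zadik (2020). With $\gamma=s\theta/N$, the last value solves $N\cdot\mathrm{KL}\{N(0,1+\gamma)\,\|\,N(0,1)\}\sim s\ell$. For $D=2$ this is the criterion of Hajek *et al.* (2017) for independent cells. In this sense the factor structure gives no benefit in the last phase.

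At fixed rank the nodes differ in strength, and the transition is only partial. For $g\sim N(0,I_R)$ and measurable $w:\mathbb R^R\to[0,1]$, write $Ew=E\,w(g)$ and
$$G(w)=\frac1R\sum_{r,r'}\{E[w(g)g_rg_{r'}]\}^D,\qquad a_R=\inf_{w:\,G(w)>0}\frac{Ew}{G(w)}.$$
Let $\mathcal F_a$ be the set of values of $Ew$ at the maximizers of $aG(w)-Ew$.

**Theorem 3.2** *Assume (A), $s/p\to0$, $R$ fixed, and $\theta/(2\ell)\to a\in(0,\infty)$. For a posterior draw $\mathcal S'$, the distance from $|\mathcal S'\cap\mathcal S|/s$ to $\mathcal F_a$ tends to zero in probability. Moreover $0<a_R<1$. If $a<a_R$, then $\mathcal F_a=\{0\}$. If $a>a_R$, then $\mathcal F_a$ is a compact subset of $(0,1)$.*

### 3.2 Exact recovery and adaptation

**Theorem 3.3** *Assume (A), $\log p\ll R\ll s$ and $\liminf\theta/R>\lambda_c$. Then the posterior probability of the true set $\mathcal S$ tends to one in probability.*

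In this range $\theta_*\sim\lambda_cR$ if $D\ge3$, or if $D=2$ and $R^2\ll s\ell$. Under the conditions of Theorem 3.1, the posterior then passes from random guessing to exact recovery at a single point.

The posterior used so far is given $s$, $R$ and $\tau$. To remove this knowledge, fix $\rho>0$. Let a prior $\Pi$ give each set $\mathcal S'$ of size $k$ a probability proportional to $\{k/(ep)\}^{(1+\rho)k}$. Given $\mathcal S'$, let $B$ have any distribution that vanishes outside the cells contained in $\mathcal S'$. Write $P_{\mathcal S}$ and $P^\Pi_{\mathcal S}$ for the true and fitted laws of $Y$ given the set $\mathcal S$.

**Theorem 3.4** *Assume (A), $s/p\to0$, $R\to\infty$, $\liminf\theta/\theta_*>1+\rho$, and*
$$\max_{|\mathcal S|=s}\mathrm{KL}(P_{\mathcal S}\|P_{\mathcal S}^\Pi)=o(s\ell).\tag{1}$$
*For each $\delta>0$ there is $c>0$ such that $\Pi(|\mathcal S'\triangle\mathcal S|>\delta s\mid Y)\le e^{-cs\ell}$ with high probability. In particular, thresholding the fitted inclusion probabilities at $1/2$ makes $o_P(s)$ errors.*

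Condition (1) is a prior mass condition. For example, take an isotropic Gaussian slab, give rank $r$ a prior weight proportional to $r^{-2}$, and give the log scale a Cauchy prior. Restrict the prior to the true rank and to log scales within $(Rs)^{-1/2}$ of $\log\tau$. Convexity and data processing then bound the divergence by $O\{\log s+\log(2+|\log\tau|)\}$. Thus (1) holds whenever $|\log\tau|\le e^{s}$.

## 4 Conclusion and Future Work

For Gaussian errors and an isotropic Gaussian slab, with $\log p\ll s\ll p$ and $R\le N$, the onset of node identification has been located to first order at both fixed and diverging rank. The results describe a coefficient drawn from the prior. They concern the exact posterior and make no claim about the time needed to sample it.

Binary responses, components of unequal strength, and exact recovery outside the range of Theorem 3.3 are not treated. Theorem 3.4 penalizes model size somewhat more than the uniform hyperprior of Guha and Guhaniyogi (2020) does. Whether that hyperprior attains the same threshold is left open.

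---

# Supplementary Material: Proofs of Theoretical Results

Section S1 collects known facts. Section S2 computes the divergence of the active block, Section S3 controls all its sub-blocks, and Section S4 proves the theorems. Every claim concerns a limit, so we pass to subsequences freely.

## S1 Preliminaries

For any node set $T$, let $P_T$ be the law of $Y$ when exactly the nodes in $T$ are active, with $\tau$ unchanged. Its density $L_T=dP_T/dQ$ depends only on the cells inside $T$. Put
$$K(\theta)=\mathrm{KL}(P_{\mathcal S}\|Q),$$
and let $K_1(\lambda)$ be the same quantity for a single component $\sqrt\lambda\,\Phi(u)$. In Sections S2 and S3 we retain only the $s$ active nodes, and $U$ is the $s\times R$ factor matrix.

**(F1) Gaussian channels** (Guo *et al.*, 2005; Lehec, 2013). Let $X$ have all moments, and let $Y(t)=tX+V(t)$ for an independent Brownian motion $V$. Let $m_t=E[X\mid Y(t)]$, and let $f_t$ be the log likelihood ratio of $Y(t)$ against $V(t)$. Then $f_t$ is convex in $Y(t)$ with gradient $m_t$. The process $m_t$ is a martingale, and $W(t)=Y(t)-\int_0^tm_v\,dv$ is a Brownian motion. Also $df_t=\langle m_t,dW\rangle+\frac12\|m_t\|^2dt$, so
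$$Ef_1=\tfrac12\int_0^1E\|m_t\|^2dt=\tfrac12E\|X\|^2-I(X;Y(1)).$$
Hence $K$ is convex and increasing, with $0\le K(\theta)\le s\theta/2$. For any adapted drift $b_t$, the law of $W(1)+\int_0^1b_t\,dt$ has divergence at most $\frac12\int_0^1E\|b_t\|^2dt$ from $Q$.

**(F2) Gaussian concentration** (Pisier, 1986; Ledoux, 2001; Janson, 1997).

- A locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-Ef\|_{L^\nu}\le C\sqrt\nu\,\|\nabla f\|_{L^\nu}$ for $\nu\ge2$.
- If the vector is conditioned on a convex set where $f$ is $M$-Lipschitz, then $f-Ef$ is sub-Gaussian with variance proxy $M^2$.
- A Gaussian polynomial $f$ of degree $D$ with $Ef^2\le M^2$ satisfies $E\exp(c|f/M|^{2/D})\le C$.

**(F3) The rank-one formula** (Lesieur *et al.*, 2017; for $D=2$, also Lelarge and Miolane, 2019). For a standard Gaussian factor,
$$\frac2sK_1(\lambda)\to\sup_{m\ge0}\big\{D\lambda m^{D-1}-\log(1+D\lambda m^{D-1})-(D-1)\lambda m^D\big\}.$$
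Since $t-\log(1+t)=\max_q\{tq-\varphi(q)\}$, this limit equals
$$\psi(\lambda)=\max_{0\le q<1}\{\lambda q^D-\varphi(q)\}.$$
It vanishes exactly when $\lambda\le\lambda_c$. The convergence is locally uniform by monotonicity.

We also use an elementary inequality. Counting tuples with a repeated index gives, for $l\ge2$,
$$\Big|\,l!\,e_l(z)-\Big(\sum_kz_k\Big)^l\Big|\le C\|z\|^2\|z\|_1^{l-2}.\tag{2}$$

**Truncation.** Suppose that $\lambda$ is bounded, and fix $0<\omega\le1$. The *truncated model* conditions each factor on the ball $\|u\|^2\le(1+\omega)s$. The discarded event has probability at most $e^{-cs}$. By convexity of the divergence, $K$ exceeds its truncated version by at most $e^{-cs}$.

Write $L_u(y)=\exp\{\sqrt\lambda\langle y,\Phi(u)\rangle-\lambda\|\Phi(u)\|^2/2\}$, and let $L^\circ$ be its average over one truncated factor. On the ball, $\|\Phi(u)\|\le C\sqrt s$ and $\Phi$ is $C$-Lipschitz. Also $L^\circ$ is at most $1+o(1)$ times its untruncated version. By (F2) and (F3), in the truncated rank-one model,
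$$\log L^\circ(Y)\text{ has mean in }[0,\tfrac s2\psi(\lambda)+o(s)]\text{ and variance proxy }Cs.\tag{3}$$

## S2 The divergence of the active block

**Lemma 1** *With $\gamma=s\theta/N$,*
$$RK_1(\lambda)\le K(\theta)\le R^2K_1(\lambda),\qquad K(\theta)\ge\tfrac N2\{\gamma-\log(1+\gamma)\}.$$

**Proof** Independence of the columns gives $I(U;Y)\le\sum_rI(u^{(r)};Y\mid\text{other columns})$. The first bound follows from (F1).

By exchangeability, $m_t=R\sqrt\lambda\,E[\Phi(u^{(1)})\mid Y(t)]$. Revealing the other columns increases the second moment of this conditional mean and leaves a rank-one problem. Integrating in $t$ gives the second bound.

For the last bound, $Y$ has covariance $(1+\gamma)I$, and the Gaussian law maximizes entropy for a given covariance. ∎

**Lemma 2** *If $R\ll s$ and $\lambda$ is bounded, then $K(\theta)=\frac{Rs}2\{\psi(\lambda)+o(1)\}$.*

**Proof** The lower bound follows from Lemma 1 and (F3). For the upper bound, take $\omega=1$. The ratio $L_u(y)/L^\circ(y)$ is a probability density in $u$ with respect to the truncated prior. Thus, in the truncated rank-$R$ model,
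$$I(U;Y)\ge R\,I(u^{(1)};Y)\ge R\,E\log\frac{L_{u^{(1)}}(Y)}{L^\circ(Y)}=\tfrac12E\|X\|^2-R\,E\log L^\circ(Y).$$
Returning to the original model gives $K\le\{1+o(1)\}R\,E\log_+L^\circ(Y)+o(1)$.

Fix $\delta\in(0,1)$ and a $\delta$-net of the unit sphere in $\mathbb R^R$ with at most $(3/\delta)^R=e^{o(s)}$ points. With probability $1-e^{-cs}$, we have $\|U\|_{op}^2\le2s$ and $\max_k\|\tilde u_k\|^2\le\delta s$. On this event, each $v$ in the ball has a net point $\alpha$ with
$$\sum_r\langle v,u^{(r)}\rangle^D\le\|U^Tv\|^D\le\langle v,U\alpha\rangle^D+C\delta s^D.$$
Both $\sum_r\|v\odot u^{(r)}\|^2$ and $\|v\odot U\alpha\|^2$ are at most $2\delta s^2$. By (2),
$$\sum_r\langle\Phi(v),\Phi(u^{(r)})\rangle\le\langle\Phi(v),\Phi(U\alpha)\rangle+C\delta s.$$
Therefore $L^\circ(Y)\le e^{C\delta s}\sum_\alpha L^\circ\{Z+\sqrt\lambda\,\Phi(U\alpha)\}$.

Each $U\alpha$ is standard Gaussian and, on our event, lies in the ball. By (3) and a union bound, $\log L^\circ(Y)\le\frac s2\psi(\lambda)+C\delta s$ with probability $1-e^{-cs}$. The exceptional event contributes $o(1)$ to the mean, because $\log L^\circ(y)\le\|y\|^2/2$. Let $\delta\to0$. ∎

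**Lemma 3** *Suppose that $s^{-D}\le\lambda\le\lambda_0$ for a fixed $\lambda_0<\lambda_c$. Then*
$$K_1(\lambda)\le\{1+o(1)\}\times\begin{cases}\varphi(2\lambda)/4,&D=2,\\ \lambda^2s^2/(4N),&D\ge3.\end{cases}$$

**Proof** Exponentially small errors are negligible, so we work in the truncated model. For independent factors $u,u'$, put $\zeta=\langle\Phi(u),\Phi(u')\rangle$. Then
$$E_Q[L_uL_{u'}]=e^{\lambda\zeta},\qquad E\zeta=0,\qquad E\zeta^2\le\{1+o(1)\}s^2/N.$$

*The case $D=2$.* In the notation of (F1), set
$$Y^*=Y(1)+\int_0^1m_t\,dt=W(1)+2\int_0^1m_t\,dt.$$
The divergence of its law from $Q$ is at most $4K_1$. Convexity and the martingale property give
$$E\log L^\circ(Y^*)\ge K_1+\int_0^1E\langle m_1,m_t\rangle dt=3K_1.$$
The Gibbs variational inequality now yields
$$\log Ee^{\lambda\zeta}=\log E_Q(L^\circ)^2\ge6K_1-4K_1=2K_1.$$

Here $\zeta=\{\langle u,u'\rangle^2-\|u\odot u'\|^2\}/(s-1)$ converges in law to $\chi_1^2-1$. Choose $\omega$ with $2\lambda_0(1+\omega)<1$. Conditioning on $u'$ shows that $(e^{\lambda\zeta}-1-\lambda\zeta)/\lambda^2$ is uniformly integrable. Hence $\log Ee^{\lambda\zeta}\sim\varphi(2\lambda)/2$, including when $\lambda\to0$.

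*The case $D\ge3$, step 1: small overlaps.* Put $v=\lambda^2s^2/(2N)$, which tends to zero. Given $u'$, the variable $\zeta$ is a polynomial of degree $D$ in $u$ with Gaussian second moment at most $Cs^{2-D}$. Thus $E\exp(c|\zeta|^{2/D}s^{1-2/D})\le C$.

Fix $\varepsilon>0$ so small that this exponent is at least $2\lambda_0\zeta$ for $0\le\zeta<\varepsilon s$. Use $e^x\le1+x+x^2/2+x_+^3e^{x_+}$ and the Cauchy–Schwarz inequality to obtain
$$E[e^{\lambda\zeta};\zeta<\varepsilon s]\le1+\{1+o(1)\}v+O(v^{3/2}).\tag{4}$$

*Step 2: large overlaps.* Now let $u$ generate $Y$, and let $u'$ be a conditionally independent draw from the posterior $\mu_Y$. Define
$$\mathcal C(u')=\{u'':\langle\Phi(u''),\Phi(u')\rangle\ge\varepsilon s\},\qquad F=\{u\in\mathcal C(u')\},\qquad \Delta=-\log P(F).$$
We claim that $\Delta\ge c_1s$ for some $c_1>0$, and may suppose that $P(F)>0$.

Fix $\delta>0$ with $\lambda_0+\delta<\lambda_c$. Take a second observation $\tilde Y=\sqrt\delta\,\Phi(u)+\tilde Z$ with fresh noise. The likelihood ratio $L^+$ of $(Y,\tilde Y)$ has the law of a rank-one likelihood ratio at strength $\lambda+\delta$. Let $\tilde L$ be the density, with respect to $Q$, of $\tilde Y$ given $(Y,u')$ and $F$. Restricting the posterior to $\mathcal C(u')$ gives
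$$L^+/L^\circ(Y)\ge\mu_Y\{\mathcal C(u')\}\,\tilde L(\tilde Y).$$

Take logarithms and then expectations given $F$. The three terms are bounded as follows.

- The conditional law of $\tilde Y$ has a mean of norm at least $\sqrt\delta\,\varepsilon s/\|\Phi(u')\|\ge c\sqrt s$. Hence $E[\log\tilde L(\tilde Y)\mid F]\ge cs$.
- Convexity of $x\log x$ gives $E[\log\mu_Y\{\mathcal C(u')\}\mid F]\ge-\Delta$.
- By (3), $E[\log L^+-\log L^\circ\mid F]\le o(s)+C\sqrt{s\Delta}$.

Thus $cs\le\Delta+C\sqrt{s\Delta}+o(s)$, which proves the claim.

*Step 3: conditioning.* Let $\mathcal G$ be the set of pairs $(u,y)$ with $L^\circ(y)\mu_y\{\mathcal C(u)\}\le e^{-c_1s/4}$. Step 2, Markov's inequality and (3) give $P(\mathcal G^c)\le e^{-cs}$. Put $\hat L(y)=E_u[L_u(y)1_{\mathcal G}(u,y)]$. Splitting the second moment at $\zeta=\varepsilon s$ and using (4),
$$E_Q\hat L^2\le E[e^{\lambda\zeta};\zeta<\varepsilon s]+e^{-c_1s/4}\le1+v+o(v).$$

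The quadratic $J(y)=\lambda s(\|y\|^2-N)/(2N)$ satisfies $E_QJ=0$, $E_QJ^2=v$ and $E_Q[\hat LJ]=v+O(e^{-cs})$. Hence $E_Q(\hat L-1-J)^2=o(v)$. It follows that $(\hat L-1)^2/v$ is uniformly integrable and that $\hat L\to1$ in $Q$-probability.

The ratio $(x\log x-x+1)/(x-1)^2$ lies in $[0,1]$ and tends to $1/2$ as $x\to1$. Therefore $E_Q[\hat L\log\hat L]=v/2+o(v)$. Finally, convexity and data processing give
$$K_1\le E_Q[\hat L\log\hat L]+E[\log L_u(Y);\mathcal G^c]+O(e^{-cs}).$$
The middle term is exponentially small by the Cauchy–Schwarz inequality. ∎

**Lemma 4** *Under the assumptions of Lemma 3, if also $s\theta/N\to0$, then*
$$K(\theta)\sim\begin{cases}R^2\varphi(2\lambda)/4,&D=2,\\ s^2\theta^2/(4N),&D\ge3.\end{cases}$$

**Proof** Lemmas 1 and 3 give the upper bounds. The last bound in Lemma 1 gives the lower bound when $D\ge3$ or $\lambda\to0$.

In the remaining case $D=2$ and $R\ll s$. With $S=\sum_r\Phi(u^{(r)})$, we have $dK/d\lambda=\frac12E\|E[S\mid Y]\|^2$. By Fatou's lemma, it suffices to show for each fixed $\lambda\in(0,1/2)$ that
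$$\liminf R^{-2}E\|E[S\mid Y]\|^2\ge\frac{\beta^2}{1-\beta^2}=:\varsigma,\qquad\beta=\sqrt{2\lambda}.\tag{5}$$

Let $\mu$ be the semicircle law on $[-2,2]$. Let $g$ be a bounded Lipschitz function equal to $(1-\beta x+\beta^2)^{-1}-1$ on that interval. Its expansion in the orthonormal Chebyshev polynomials of $\mu$ has coefficients $\beta^k$, $k\ge1$. Hence $\int g\,d\mu=0$ and $\int g^2d\mu=\varsigma$.

Regard $H=Y/\sqrt s$ as a symmetric matrix with zero diagonal. Let $H_1$ be the same matrix without the first component, and let $z=u^{(1)}/\sqrt s$. The matrix $H_1$ differs from a Wigner matrix by $O(R)=o(s)$ in mean squared Frobenius norm, so its spectral distribution tends to $\mu$. By independence, so does its spectral measure at $z$.

The Sherman–Morrison formula then shows that the spectral measure of $H_1+\beta zz^T$ at $z$ has limiting Cauchy transform $G_\mu/(1-\beta G_\mu)$, where $G_\mu$ is the transform of $\mu$. This is the transform of $(1+g)\mu$.

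Now $\|H-H_1-\beta zz^T\|_F\to0$, and $g$ is Lipschitz on symmetric matrices in Frobenius norm. Therefore
$$E\,z^Tg(H)z\to\varsigma,\qquad s^{-1}E\operatorname{tr}g(H)^2\to\varsigma.$$
Since $\sum_kz_k^4\to0$, we also have $E\sum_kz_k^2g(H)_{kk}=s^{-1}E\operatorname{tr}g(H_1)+o(1)\to0$.

Let $\Gamma$ consist of the entries of $g(H)$ above the diagonal. These limits give
$$E\langle S,\Gamma\rangle=R\sqrt{s/2}\,\{\varsigma+o(1)\},\qquad E\|\Gamma\|^2\le(s/2)\{\varsigma+o(1)\}.$$
As $\Gamma$ is a function of $Y$, the Cauchy–Schwarz inequality gives (5). ∎

**Lemma 5** *In the setting of Theorem 3.1, pass to a subsequence along which $\ell/R$ and $\theta_*/R$ converge in $[0,\infty]$.*

*(i) For $0<a<1$, $K(a\theta_*)\le\{a+o(1)\}s\ell$. In the dense case $K(a\theta_*)=o(s)$.*

*(ii) For $a>1$, $K(a\theta_*)\ge\{a-o(1)\}s\ell$ and $K(a\theta_*)\gg s$.*

*(iii) For all but at most one $a>1$, there is $a'>a$ with $K(a'\theta_*)=O\{K(a\theta_*)\}$.*

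**Proof** The definitions, together with $\varphi(q)\ge q^2/2$, give
$$1\ll\theta_*\le C\min\{R+\ell,\ \sqrt{s^{D-1}\ell}\}.\tag{6}$$

Suppose first that $\ell/R\to\kappa\in(0,\infty]$. This occurs only in the sparse case, and then $R\ll s$ and $\theta_*\sim\theta_0$.

If $\kappa<\infty$, the limit $\lambda_1$ of $\theta_*/R$ satisfies $\psi(\lambda_1)=2\kappa$. Lemma 2 gives $K(\theta_*)\sim s\ell$.

If $\kappa=\infty$, then $\theta_*\sim2\ell$. For each fixed $\lambda_1$, Lemma 1 and convexity eventually give $K(\theta_*)\ge\theta_*K_1(\lambda_1)/\lambda_1$. Since $\psi(\lambda_1)/\lambda_1\to1$ as $\lambda_1\to\infty$, and $K(\theta)\le s\theta/2$, we again have $K(\theta_*)\sim s\ell$.

In both cases, convexity gives (i) and (ii), and $K(\theta)\le s\theta/2$ gives (iii).

Suppose next that $\ell/R\to0$. Then $\theta_0\sim\lambda_cR$, and $\theta_*/R\to\lambda_1\in[0,\lambda_c]$. By (6), Lemma 4 applies at $a\theta_*$ whenever $a\lambda_1<\lambda_c$. Substituting the definition of $\theta_*$ proves the first bound in (i). It also proves (iii) for such $a$, and shows that $K(\theta_*)\sim s\ell$ if $\lambda_1<\lambda_c$.

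Whenever $a\lambda_1>\lambda_c$, Lemma 1 and (F3) give $K(a\theta_*)\asymp Rs\gg s\ell$. Together with convexity, this completes (ii) and (iii). In the dense case $\lambda_1=\lambda_c$, and for $a<1$ Lemma 4 gives $K(a\theta_*)=O(R^2s^{2-D})=o(s)$. ∎

## S3 Uniform control of sub-blocks

A competing node set may meet $\mathcal S$ in an unusually informative subset. We therefore need concentration strong enough for a union bound over all $2^s$ subsets.

**Lemma 6** *The variable $\Lambda=1+\|\partial X/\partial U\|_{op}^2$ satisfies*
$$\|\Lambda\|_{L^s}\le C\{1+\theta/R+\theta s^{-(D-1)/2}\}.$$

**Proof** Put $l=D-1$. Let $A$ have rows indexed by sets $I$ of $l$ nodes, with $A_{I,r}=\sqrt{\lambda s/N}\prod_{k\in I}u_k^{(r)}$. The nonzero rows of $\partial X/\partial\tilde u_k$ form a submatrix of $A$, and each cell contains $D$ nodes. Hence $\Lambda\le1+D\|A\|_{op}^2$.

Write $|z|_*=|\sum_kz_k|+\|z\|$. Newton's identities give $|e_l(z)|\le C|z|_*^l$. Bounding the off-diagonal part of $A^TA$ by its Frobenius norm,
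$$\|A\|_{op}^2\le C\lambda s^{-l}\Big(\max_r\|u^{(r)}\|^{2l}+\mathcal N^l\Big),\qquad \mathcal N=\Big(\sum_{r\ne r'}|u^{(r)}\odot u^{(r')}|_*^{2l}\Big)^{1/(2l)}.$$
The maximum has $L^s$ norm $O(s^l)$, and $E\mathcal N\le CR^{1/l}\sqrt s$. The triangle inequality gives $\|\nabla\mathcal N\|\le2\mathcal M$, where
$$\mathcal M=\sup_{\|v\|=1}\Big(\sum_r|v\odot u^{(r)}|_*^{2l}\Big)^{1/(2l)}.$$

For fixed $v$, this expression is $2$-Lipschitz in $U$ and has mean at most $CR^{1/(2l)}$. It is a seminorm in $v$, so a $1/2$-net of size $5^s$ gives $\|\mathcal M\|_{L^{ls}}\le C(R^{1/(2l)}+\sqrt s)$. By (F2), $\|\mathcal N\|_{L^{ls}}\le C(R^{1/l}\sqrt s+s)$. The result follows. ∎

**Lemma 7** *Fix $t_1\in(1,2]$, and put*
$$b=s\{1+\theta/R+\theta s^{-(D-1)/2}\},\qquad d=C\{\sqrt{bK(t_1\theta)}+b\},$$
*with $C$ sufficiently large. Under $P_{\mathcal S}$, every $T\subset\mathcal S$ satisfies*
$$E\log L_T\le(|T|/s)^DK(\theta),\qquad P(|\log L_T-E\log L_T|>d)\le10^{-s}.$$

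**Proof** The first bound is Shearer's argument. Order the cells and expand $\mathrm{KL}(P_T\|Q)$ by the chain rule. By convexity, each term increases if we condition on all preceding cells of $\mathcal S$. Now average over the sets $T$ of the given size. They have equal divergences, and each cell lies in a fraction at most $(|T|/s)^D$ of them.

For the second bound, apply (F1) to the cells in $T$. Put $\delta(t)=\|f_t-Ef_t\|_{L^s}$, which is bounded on $[1,t_1]$ for each $s$. As a function of the Gaussian factors and noise, $f_t$ has squared gradient at most $4\Lambda\|m_t\|^2$. By (F2), Lemma 6 and the Cauchy–Schwarz inequality,
$$\delta(t)^2\le Cb\,\big\|\,\|m_t\|^2\big\|_{L^s}.$$

Since $\|m_t\|^2$ is a submartingale, $E[f_{t'}-f_t\mid Y(t)]\ge(t'-t)\|m_t\|^2/2$. For $t<t'\le t_1$, this gives
$$\delta(t)^2\le\frac{Cb}{t'-t}\{K(t_1\theta)+\delta(t)+\delta(t')\}.$$
Take $t'=(t+t_1)/2$ and set $\Theta=\sup_{1\le t<t_1}(t_1-t)\delta(t)$. Then $\Theta^2\le Cb\{K(t_1\theta)+\Theta\}$. Thus $\delta(1)\le d/10$ when the constant in $d$ is large enough. Markov's inequality for the $s$th moment finishes the proof. ∎

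At $\theta=a\theta_*$, (6) gives $b=O\{s(1+\ell/R+\sqrt\ell)\}$. This is $o(s\ell)$ in the sparse case and $O(s)$ in the dense case. With $t_1$ close enough to one, Lemma 5 gives
$$d=o(s\ell)\ \text{ for }a<1\text{ in the sparse case},\qquad d=o\{K(\theta)\}\ \text{ for }a>1\text{ as in (iii)}.\tag{7}$$

## S4 Proofs of the theorems

Fix the true set $\mathcal S$. If $\mathcal S'\cap\mathcal S=T$, then the cells inside $\mathcal S'$ have density $L_T$. Hence any density $L'$ on those cells satisfies
$$E[L'/L_T]=1.\tag{8}$$
Define
$$\Xi_T=\binom ps^{-1}\sum_{|\mathcal S'|=s,\ \mathcal S'\cap\mathcal S=T}L_{\mathcal S'},\qquad\bar L=\sum_T\Xi_T.$$
The posterior probability of the intersection $T$ is $\Xi_T/\bar L$. A uniform set of size $s$ contains $T$ with probability at most $e^{-|T|\ell}$. By (8), Markov's inequality and a union bound, with high probability
$$\Xi_T\le e^{s-|T|\ell}L_T\quad\text{for every }T\subset\mathcal S.\tag{9}$$

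**Proof of Theorem 3.1** Data at a smaller energy can be produced from data at a larger energy by scaling and adding noise. Both sums in the theorem are therefore monotone in $\theta$. We may take $\theta=a\theta_*$, with $a<1$ in (a) and with $a>1$ as in Lemma 5(iii) in (b). Write $f=|T|/s$, and note that $E|\mathcal S'\cap\mathcal S|=\sum_kE\pi_k^2$ for a posterior draw $\mathcal S'$.

*Part (a), sparse case.* Since $\bar L$ is the marginal density of $Y$, we have $P(\bar L\le e^{-s})\le e^{-s}$. By (7), (9) and Lemmas 5 and 7, with high probability every $T$ satisfies
$$\log(\Xi_T/\bar L)\le s\ell\{af^D-f+o(1)\}.$$
For each $\delta>0$, the sets with $f\ge\delta$ therefore have vanishing total posterior mass. Thus $\sum_kE(\pi_k-s/p)^2\le\sum_kE\pi_k^2=o(s)$.

*Part (a), dense case.* The sum of the entropies of the $\eta_k$ exceeds $\log\binom ps$ by at most $\log(p+1)$. Pinsker's inequality and subadditivity of conditional entropy give
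$$2\sum_kE(\pi_k-s/p)^2\le\sum_kI(\eta_k;Y)\le I(\mathcal S;Y)+\log(p+1).$$
The right side is $o(s)$, because $I(\mathcal S;Y)\le K(\theta)=o(s)$.

*Part (b).* Write $K=K(\theta)$. By Lemma 5, $s=o(K)$ and $K-s\ell\ge cK$. With high probability,
$$\log\bar L\ge\log L_{\mathcal S}-\log\tbinom ps\ge K-s\ell-o(K).$$
Together with (7), (9) and Lemma 7, this gives for every $T$
$$\log(\Xi_T/\bar L)\le-(1-f)(K-s\ell)+o(K).$$
The sets with $f\le1-\delta$ thus have vanishing total posterior mass. Hence $\sum_kE(\pi_k-\eta_k)^2=s-E|\mathcal S'\cap\mathcal S|=o(s)$. ∎

**Proof of Theorem 3.2** Let $X_T$ be $X$ restricted to the cells inside $T$. Put
$$M_T=\exp\{\langle Y,X_T\rangle-\|X_T\|^2/2\},\qquad\Sigma(T)=s^{-1}\sum_{k\in T}\tilde u_k\tilde u_k^T.$$
A Gaussian union bound gives $\max_T|\langle Z,X_T\rangle|=O_P(s\sqrt\ell)$. By (2), uniformly in $T$,
$$\frac{\log M_T-|T|\ell}{s\ell}=\frac aR\sum_{r,r'}\Sigma_{rr'}(T)^D-\frac{|T|}s+o_P(1).\tag{10}$$
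Conditioning on the factors in the derivation of (9) shows that, with high probability, $\Xi_T\le e^{s-|T|\ell}M_T$ for all $T$.

For a matching lower bound on $\bar L$, fix $\delta\in(0,1)$ and use the following trial distribution. Choose $\mathcal S'$ uniformly among sets of size $s$ containing $T$. Give its nodes independent vectors $N(\tilde u_k1\{k\in T\},\delta^2I)$.

The divergence of this distribution from the prior is at most $|T|\ell+O_P(s)$. The resulting tensor has mean $X_T$, because each cell involves distinct nodes. Its mean squared norm is $\|X_T\|^2+O_P(\delta^2s\ell)$. These bounds are uniform in $T$. The Gibbs variational inequality, followed by $\delta\to0$, gives
$$\log\bar L\ge\max_T\{\log M_T-|T|\ell\}-o_P(s\ell).$$
Thus the posterior intersection maximizes (10) up to $o_P(1)$.

The pairs $(|T|/s,\Sigma(T))$ form the Minkowski average of the independent sets $\{0,(1,\tilde u_k\tilde u_k^T)\}$. By the law of large numbers for random compact sets (Artstein and Vitale, 1975), this average converges in Hausdorff distance to the compact set of pairs $E[w(g)(1,gg^T)]$. This proves the convergence claim and the compactness of $\mathcal F_a$.

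Since $|E[w(g)g_rg_{r'}]|\le\min\{1,\sqrt{3Ew}\}$, we have $a_R\ge1/(3R)$. Starting from $w=1$, remove a ball of radius $\delta$ about the origin. This lowers $Ew$ by the probability of the ball, and lowers $G$ by only $O(\delta^2)$ times that probability. Hence $a_R<1$, and $1\notin\mathcal F_a$ for every $a$. The remaining claims follow from the definition of $a_R$. ∎

**Proof of Theorem 3.3** It suffices to construct a possibly randomized estimator that equals $\mathcal S$ with high probability, since its posterior probability then tends to one. By adding noise, we may take $\lambda>\lambda_c$ fixed. Choose a fixed $J$ with $\lambda(1-1/J)^{D-1}>\lambda_c$, and split the nodes into $J$ blocks of nearly equal size. It is enough to classify the nodes of one block.

Let $T$ be the set of active nodes outside this block, so that $|T|/s\to1-1/J$ in probability. Let $U$ now be the factor matrix of all nodes outside the block. Draw $U'$ from its posterior given the cells that avoid the block, and let $X'$ be the corresponding tensor.

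*Step 1: $U'$ is correlated with $U$.* Lemmas 1 and 7 and (F3) give $\log L_T\ge3c_0Rs$ with high probability, for some $c_0>0$. The prior probability of $T$ is at least $p^{-s}=e^{-o(Rs)}$. The marginal likelihood ratio of these cells is therefore at least $e^{2c_0Rs}$ with high probability.

Given the truth, the likelihood ratio of a fixed candidate $X'$ has mean $e^{\langle X_T,X'\rangle}$. By Markov's inequality, the posterior draw satisfies $\langle X_T,X'\rangle\ge c_0Rs$ with high probability.

The matrices $U$ and $U'$ have the same law. With high probability, both have squared operator norm at most $2s$ and squared row norms $o(s)$. Put $O=U^TU'/s$, so that $\|O\|_F^2\le4R$. For $l=D-1$ and $l=D$, (2) gives
$$\sum_{r,r'}\big|\,l!\,s^{-l}e_l(u^{(r)}\odot u'^{(r')})-O_{rr'}^l\big|=o(R),\tag{11}$$
where the sum is zero if $l=1$. Thus $\sum O_{rr'}^D\ge cR$. The Cauchy–Schwarz inequality then gives $\sum O_{rr'}^{2D-2}\ge cR$.

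Form $A$ and $A'$ from $U$ and $U'$ as in Lemma 6. The summands in (11) are bounded, so $\|A^TA'\|_F^2\ge c_2R$ for some $c_2>0$. Schur's product inequality gives $\|A\|_{op}^2\le(\lambda s/N)\|U\|_{op}^{2(D-1)}=O(1)$, and the same bound holds for $A'$.

*Step 2: testing each node.* For $k$ in the block, let $y_k$ collect the cells made of $k$ and $D-1$ nodes outside the block. Condition on $\mathcal S,U,U'$. Then $y_k$ is $N(0,I)$ if $k$ is inactive and $N(0,I+AA^T)$ if it is active.

The statistic $\|A'^Ty_k\|^2-\|A'\|_F^2$ has mean zero in the first case and at least $c_2R$ in the second. Up to a constant, it is a Gaussian quadratic form with at most $R$ nonzero eigenvalues, all bounded. Thresholding it at $c_2R/2$ therefore errs with probability at most $2e^{-cR}=o(1/p)$. A union bound completes the proof. ∎

**Proof of Theorem 3.4** Choose $a$ as in Lemma 5(iii), with $1+\rho<a<\liminf\theta/\theta_*$. Let $K$ and $d=o(K)$ be evaluated at $a\theta_*$, and put $\chi_T=(1-|T|/s)K-2d$.

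At energy $a\theta_*$, Lemma 7 shows that the event $\{\log(L_{\mathcal S}/L_T)\ge\chi_T\}$ has $P_{\mathcal S}$-probability at least $1-2\cdot10^{-s}$. Its $P_T$-probability is at most $e^{-\chi_T}$. By adding noise, a test with the same error probabilities exists at the actual energy. A change of measure then gives, at the actual energy,
$$P_{\mathcal S}\{\log(L_{\mathcal S}/L_T)\le\chi_T-s\}\le2\cdot10^{-s}+e^{-s}.$$
Also $P_{\mathcal S}\{\log(L_{\mathcal S}/L_T)\le-s\}\le e^{-s}$. By Lemma 5(ii), with high probability every $T\subset\mathcal S$ satisfies
$$\log(L_{\mathcal S}/L_T)\ge\max(\chi_T,0)-s\ge a(s-|T|)\ell-o(s\ell).\tag{12}$$

Let $L^\Pi_{\mathcal S'}$ be the fitted marginal likelihood ratio of $\mathcal S'$. By (1), $\log(L_{\mathcal S}/L^\Pi_{\mathcal S})=o_P(s\ell)$. Put $h(k)=k\log(ep/k)$. This function is increasing on $[0,p]$, and $\binom pk\le e^{h(k)}$.

Group the candidate sets by their size $k$ and their intersection $T$ with $\mathcal S$, and write $j=|T|$. There are at most $(p+1)2^s$ groups. By (8) and Markov's inequality, with high probability the sum of $L^\Pi_{\mathcal S'}$ over each group is at most $e^{s+h(k-j)}L_T$. By (12), the log posterior odds of a group against $\mathcal S$ are at most
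$$h(k-j)-(1+\rho)\{h(k)-h(s)\}-a(s-j)\ell+o_P(s\ell).$$

For $k>C_0s$, with $C_0$ a large constant, this is at most $-s\ell$ with high probability. For $k\le C_0s$, we have $h(k)=k\ell+O(s)$, and the bound becomes
$$-\rho(k-j)\ell-(a-1-\rho)(s-j)\ell+o_P(s\ell).$$
Since $|\mathcal S'\triangle\mathcal S|=(k-j)+(s-j)$, summing over the groups proves the first claim.

The number of errors made by thresholding at $1/2$ is at most twice the posterior mean of $|\mathcal S'\triangle\mathcal S|$. With high probability this is at most $2\delta s+2pe^{-cs\ell}$. As $\delta$ is arbitrary, the second claim follows. ∎
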